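# THE PRICE OF STATE AUGMENTATION IN ROBUST PEAK-COST CONSTRAINED REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much is lost when a robust peak-cost constraint is made additive by appending the running maximum to the state. Dynamic programming on the augmented state lets the adversary react to that maximum, although the physical uncertainty is one unknown kernel from an $(s,a)$-rectangular set. Our main result is that the worst-case factor by which this inflates the smallest feasible budget is *exactly* $1/(1-\gamma^2)$, for every discount factor $\gamma$. A new critic on the original state space achieves the same factor, and any smaller factor is NP-hard. For Markov policies we prove that the augmented value $L$, the physical value $\Phi$ and the reachability-constrained (RCRL) value $V$ satisfy $L^2\le 4nV\Phi$, where $n$ is the number of state–action pairs. The resulting factor $\mathcal O(\sqrt n)$ is tight, and evaluating a given policy within $n^{1/2-\epsilon}$ is NP-hard despite rectangularity.

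## 1 INTRODUCTION

When one severe event can ruin an episode, the natural safety measure is the largest cost on the trajectory. When the dynamics are uncertain, its expectation must be controlled under every plausible kernel. Two tractable substitutes for this worst-case expected peak are in use. The RCRL value (Yu et al., 2022; Mukhopadhyay et al., 2026) moves the expectation inside the maximum and is optimistic. State augmentation records the running maximum and is exact for a known kernel.

Anonymous (2026, Issue 3 and Remark 5) observes that augmentation is no longer exact under uncertainty. The augmented Bellman operator may use different transition laws at the same state–action pair for different running maxima, which no physical kernel can do. That paper gives this as a reason to prefer the RCRL value, but does not bound the loss. We ask: *how conservative can the augmented adversary be, and can an efficient method be less conservative?* The difficulty is that a fixed kernel couples all copies of a state in the augmented space, so the usual robust recursion does not compute the physical value.

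**Our contributions.**

- We determine the worst-case ratio between the augmented and physical optimal values. It is $1/(1-\gamma^2)$, about half the effective horizon $H=(1-\gamma)^{-1}$. The upper bound comes from a critic that charges each rise of the cost over its *previous* value.
- We show that this constant is also the exact threshold for polynomial-time approximation, unless P = NP.
- For Markov policies we bound the ratio by $\min\{2\sqrt n,\sqrt H\}$, which is tight up to a constant.
- We show that evaluating one Markov policy is NP-hard within essentially this factor. Moreover, the classical guarantee that RCRL value at most $b$ implies expected peak at most $b(1+\ln(1/b))$ cannot be improved by any efficient test that accepts all policies with expected peak at most $b$.

## 2 RELATED WORK

**Static and Dynamic Uncertainty.** For additive discounted costs and rectangular sets, fixed and adaptive adversaries give the same optimal value (Iyengar, 2005; Nilim & El Ghaoui, 2005). Both semantics are studied for interval Markov chains (Chatterjee et al., 2008), where they agree on reachability (Bart et al., 2017). They can differ under partial observability (Bovy et al., 2024). Li & Zhou (2026) characterize static values by Bayesian duality. Robust MDPs are known to be hard when the kernels (Wiesemann et al., 2013) or the costs (Kitamura et al., 2026) range over non-rectangular sets. Our instances are fully observed and rectangular, and have one cost function.

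**Maximum-Type Objectives.** Veviurko et al. (2024) show that maximizing the expected peak requires memory. Poiani et al. (2026) obtain a constant-factor separation for the related max@$k$ criterion. The discounted safety recursion of Fisac et al. (2019) is an optimal stopping problem (Theiler & Kantaros, 2026), so its comparison with the expected peak is the prophet inequality of Hill & Kertz (1983). We use that inequality and the geometric ladder of costs that makes it tight. These works do not bound the gap between fixed and adaptive kernels.

**Proof Techniques.** Averaging a strategy over its occupancy measure is standard (Altman, 1999). Lemma 5 combines it with the identity between capacity and Dirichlet energy (Gaudillière & Landim, 2014). Amplifying two disjoint paths into square-root hardness is an idea of Guruswami et al. (2003), whose grid we replace by a series construction that handles randomized routing. Lemma 6 also follows from the identity of Fomin (2001).

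## 3 PRELIMINARIES AND PROBLEM FORMULATION

**Assumption 1.** *There are finitely many state–action pairs, $n$ in total, and $c(s,a)\in[0,1]$. The uncertainty set is $\mathcal P=\bigotimes\mathcal P_{(s,a)}$, where each $\mathcal P_{(s,a)}\subseteq\Delta(\mathcal S)$ is nonempty, compact and convex. The initial law is $d_0$, and $\gamma\in(0,1)$.*

This assumption holds throughout. In complexity statements, the data are rational and each $\mathcal P_{(s,a)}$ is a polytope given by its vertices. To approximate $x$ within a factor $C$ is to output a number in $[x,Cx]$.

**Peak Cost:** Write $X_t=(s_t,a_t)$ and $c_t=c(X_t)$. As in Fisac et al. (2019), $\gamma$ is the probability that the episode continues. The last step $\zeta$ is independent of the infinite trajectory, with $\Pr(\zeta\ge t)=\gamma^t$, and the peak is $M=\max_{t\le\zeta}c_t$.

Let $m_0=0$, $m_{t+1}=\max\{m_t,c_t\}$, $\Delta_t=m_{t+1}-m_t$ and $\tau_y=\inf\{t:c_t>y\}$. With $\gamma^\infty=0$, averaging over $\zeta$ alone gives

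$$\mathbb E_\zeta M=\sum_{t\ge0}\gamma^t\Delta_t=\int_0^1\gamma^{\tau_y}\,dy.\tag{1}$$

**Physical and Augmented Values:** An *adaptive adversary* $\alpha$ selects the law $q_t\in\mathcal P_{X_t}$ of $s_{t+1}$ as a function of the history. For a history-dependent policy $\pi$, define

$$\Phi(\pi)=\sup_{P\in\mathcal P}\mathbb E^{\pi,P}M,\qquad L(\pi)=\sup_\alpha\mathbb E^{\pi,\alpha}M,$$

and let $\Phi^\star=\inf_\pi\Phi(\pi)$ and $L^\star=\inf_\pi L(\pi)$. Clearly $\Phi\le L$.

By (1) and robust dynamic programming (Iyengar, 2005), $L^\star$ is the value of the $(s,m,a)$-rectangular MDP with cost $\Delta$, and an *augmented policy* $\bar\pi(a\mid s,m)$ attains it. Thus $\Phi^\star$ and $L^\star$ are the budgets at which the physical and augmented constraints become feasible.

**RCRL Value:** For a *Markov policy* $\pi(a\mid s)$, let $Q$ be the fixed point of

$$Q(X)=(1-\gamma)c(X)+\gamma\max\Big\{c(X),\ \max_{q\in\mathcal P_X}\sum_{s',a'}q(s')\pi(a'\mid s')Q(s',a')\Big\},\tag{2}$$

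and set $V(\pi)=\mathbb E\,Q(X_0)$.

## 4 THE PRICE OF AUGMENTATION

**The Ascent Critic:** Replace the running maximum in $\Delta_t$ by the previous cost. This gives a $\gamma$-contraction on functions of $(s,a)$, whose fixed point and initial value are

$$\begin{aligned}U(X)&=\gamma\max_{q\in\mathcal P_X}\sum_{s'}q(s')\min_{a'}\big\{(c(s',a')-c(X))_++U(s',a')\big\},\\ U^\star&=\sum_sd_0(s)\min_a\{c(s,a)+U(s,a)\}.\end{aligned}\tag{3}$$

The maximizer depends only on $X$, so it is a physical kernel. Put $\kappa=1/(1-\gamma^2)$.

**Theorem 1** (Exact price)**.** *We have*

$$U^\star/\kappa\le\Phi^\star\le L^\star\le U^\star,$$

*and hence $L^\star\le\kappa\Phi^\star$. For every $\gamma$ and $\epsilon>0$, some instance with at most two actions per state has $\Phi^\star>0$ and $L^\star\ge(\kappa-\epsilon)\Phi^\star$.*

**Theorem 2** (Exact approximation threshold)**.** *Fix a rational $\gamma$. Then $\Phi^\star$ can be approximated within $\kappa$ in polynomial time. Approximating it within any constant $C\in[1,\kappa)$ is NP-hard.*

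The proofs are in Appendix A. Both theorems remain true if $\Phi^\star$ is defined over augmented policies only. That infimum lies between $\Phi^\star$ and $L^\star$, and the policy in our construction is augmented.

**Remark 1** (Why $\gamma^2$)**.** *A kernel sees the current cost but forgets it one step later. An agent can therefore hold it in a loop of length two that repeats a cost already incurred. An adaptive adversary breaks the loop and extracts a new peak each time.*

**Markov Policies:** Exploiting a fixed kernel in this way requires memory. For Markov policies the order of the gap is smaller, and the RCRL value controls it.

**Theorem 3** (Three-value inequality)**.** *Every Markov policy satisfies $V\le\Phi\le L$ and*

$$L^2\le4nV\Phi,\qquad L\le\sqrt H\,\Phi.$$

*In particular, $L\le\min\{2\sqrt n,\sqrt H\}\,\Phi$. There are single-action instances with arbitrarily large $n$ and $H$ in which $L\ge\frac1{32}\sqrt{\max\{n,H\}}\,\Phi>0$.*

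Let $\psi(b)=b(1+\ln(1/b))$, with $\psi(0)=0$. This function increases on $[0,1]$.

**Theorem 4** (Hardness of evaluation)**.** *Let $\gamma$ be part of the input, and fix $b\in(0,1)$ and a sufficiently small $\epsilon>0$. Even with one action per state, it is NP-hard*

*(a) to approximate $\Phi$ within $\max\{n,H\}^{1/2-\epsilon}$;*

*(b) to distinguish $\Phi\le b$ from $\Phi\ge\psi(b)-\epsilon$.*

*In contrast, for Markov policies the polynomial-time test $V\le b$ distinguishes $\Phi\le b$ from $\Phi>\psi(b)$.*

The proofs are in Appendix B.

**Remark 2** (Scope)**.** *Our large ratios use costs that span an exponential range. For Markov policies this is necessary, since $L\le\psi(\Phi)$ by Lemma 4. The effect also occurs at constant scale: Theorem 4(b) with $b=1/e$ gives an additive gap approaching $1/e$. The lower bounds use time-invariant kernels and polytopes that vary with $(s,a)$. For a particular divergence ball the price may be smaller.*

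## 5 CONCLUSION AND FUTURE WORK

State augmentation can inflate the smallest feasible peak-cost budget by a factor arbitrarily close to $1/(1-\gamma^2)$, and never by more. No efficient method has a better worst-case guarantee unless P = NP. For Markov policies the price has square-root order, and the exponent is again computationally optimal. We have not determined the price for specific integral probability metrics, or the reward lost by augmented policies at a given budget.

# A PROOFS FOR OPTIMAL VALUES

## A.1 The ascent critic

**Lemma 1** (Sandwich)**.** *$L^\star\le U^\star\le\kappa\Phi^\star$.*

*Proof.* Set $c_{-1}=0$ and $R=\sum_t\gamma^t(c_t-c_{t-1})_+$. Then

$$R=\int_0^1\sum_t\gamma^t\,\mathbf 1\{c_{t-1}\le y<c_t\}\,dy.$$

The first upcrossing of $y$ is at $\tau_y$, and successive upcrossings are at least two steps apart. The integrand therefore lies between $\gamma^{\tau_y}$ and $\kappa\gamma^{\tau_y}$. By (1), every trajectory satisfies

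$$\mathbb E_\zeta M\le R\le\kappa\,\mathbb E_\zeta M.$$

Let $P^\circ\in\mathcal P$ attain the maxima in (3). Let $\pi^\circ$ choose $a_t$ to minimize $(c(s_t,a)-c_{t-1})_++U(s_t,a)$. The bounded process

$$S_t=\sum_{l\le t}\gamma^l(c_l-c_{l-1})_++\gamma^tU(X_t)$$

converges to $R$. Under $\pi^\circ$ and any adversary, (3) makes it a supermartingale with $\mathbb ES_0=U^\star$. Hence $L(\pi^\circ)\le U^\star$. Under $P^\circ$ and any policy $\pi$, it is a submartingale with $\mathbb ES_0\ge U^\star$. Hence $U^\star\le\mathbb E^{\pi,P^\circ}R\le\kappa\Phi(\pi)$. □

## A.2 The stalling construction

**Definition 1** (Sorter)**.** *A sorter consists of disjoint finite sets $I$ (entries), $J$ (decision states) and $Z$ (slots), laws $p_I$ on $I$ and $p_J$ on $J$, and a polytope $K_u\subseteq\Delta(Z)$ for each $u\in I\cup J$. A selection of points $q_u\in K_u$ induces*

$$\mu=\sum_{u\in I}p_I(u)q_u,\qquad\nu=\sum_{v\in J}p_J(v)q_v.$$

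*The sorter is* separable *if some selection gives $\mu$ and $\nu$ disjoint supports. It is* $(\sigma,\rho)$-mixing *if every selection gives $\nu\{z:\mu(z)<\rho\}\le\sigma$.*

Fix a sorter, positive integers $N,r$, and $\theta\in(0,1)$. The instance has stages $i=0,\dots,N-1$, each with rounds $j=0,\dots,r-1$. Every round has its own copy of $I\cup Z\cup J$, and there is one absorbing state $\bot$. To *enter* a round is to move to its copy of $I$ with law $p_I$. The process starts by entering round $(0,0)$. Put

$$C_{ij}=\xi\,\theta^{-i}\gamma^{-3(ri+j)-2},$$

where $\xi>0$ is chosen so that $\kappa C_{N-1,r-1}=1$. Round $(i,j)$ works as follows.

- An entry $u$ has one action and moves to a slot with a law in $K_u$.
- A slot has one action, and its uncertainty set consists of all mixtures of two laws. The law *offer* moves to $J$ according to $p_J$. The law *leave* enters round $(i+1,0)$ with probability $g_j=\theta\gamma^{3(r-j)-2}$ and otherwise moves to $\bot$. In the last stage it always moves to $\bot$.
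- A decision state $v$ has two actions. *Stall* costs $C_{ij}$ and moves to a slot of the same round with a law in $K_v$. *Pass* enters round $(i,j+1)$ if $j<r-1$. If $j=r-1$ it is a *final pass*, which costs $\kappa C_{ij}$ and moves to $\bot$.

All other costs are zero.

**Lemma 2** (Values of the construction)**.** *Let $B=(1-\theta)(1-\gamma^{2N})\kappa\xi$.*

*(a) $L^\star\ge B$. If the sorter is separable, then $\Phi^\star\ge B$.*

*(b) If the sorter is $(\sigma,\rho)$-mixing, then for each $\eta\in(0,1)$ some augmented policy satisfies*

$$\Phi(\bar\pi)\le\xi\big[1+\kappa N\big((1-\eta)^r+\sigma+\eta N/\rho\big)\big].$$

*Proof. Step 1: rescaling.* Given a policy and an adversary, let $\widetilde{\mathbb E}$ refer to the infinite trajectory obtained by replacing each $g_j$ by $1$.

A stage that is left in round $j$ after $k$ stalls lasts $3j+2+2k$ steps, and $\gamma^{3j+2+2k}g_j=\theta\gamma^{3r+2k}$. Consider a history that ends at time $t$ in a decision state of round $(i,j)$, after $k_t$ stalls in total. The product of $\gamma^t$ and the factors $g$ along it is

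$$\theta^i\gamma^{3(ri+j)+2+2k_t}=\xi\gamma^{2k_t}/C_{ij}.$$

Hence (1) becomes

$$\mathbb EM=\xi\,\widetilde{\mathbb E}\sum_t\gamma^{2k_t}\frac{\Delta_t}{C_{i_tj_t}},\tag{4}$$

where the sum runs over visits to decision states. All probabilities below refer to the modified process.

*Step 2: proof of (a).* Let the adversary offer at a slot reached from an entry, and leave at a slot reached by a stall. Under any policy, each visited stage then contains exactly one costly action. Its cost is at least $1/\theta$ times every earlier cost, so its increment $\Delta_t$ is at least $1-\theta$ times its cost.

If a final pass follows $k$ stalls, the sum in (4) is at least

$$(1-\theta)\Big(\sum_{l<k}\gamma^{2l}+\kappa\gamma^{2k}\Big)=(1-\theta)\kappa.$$

Otherwise there are $N$ stalls, and the sum is at least $(1-\theta)\kappa(1-\gamma^{2N})$. Thus $L^\star\ge B$.

For a separable sorter, a fixed kernel implements this adversary. It uses the separating selection, offers on the support of $\mu$, and leaves on the support of $\nu$.

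*Step 3: the policy for (b).* In round $(i,j)$, let $\bar\pi$ stall surely if $m\ge C_{ij}$, and with probability $\eta$ otherwise. The $C_{ij}$ increase strictly in lexicographic order, so $m\ge C_{ij}$ holds exactly when the policy has already stalled in this round. Each stage thus has at most one run of stalls, and only the first stall of a run has $\Delta_t>0$.

Fix a kernel. Let $K$ be the number of stalls in the first run of the trajectory, with $K=\infty$ if there is no run. The first run contributes at most $1$ to the sum in (4), and each later run at most $\gamma^{2K}$. A final pass in a given stage requires $r$ passes there, which has probability at most $(1-\eta)^r$. Therefore

$$\mathbb EM\le\xi\big[1+N\,\widetilde{\mathbb E}\gamma^{2K}+\kappa N(1-\eta)^r\big].\tag{5}$$

*Step 4: the first run is long.* In round $(i,j)$, the kernel determines laws $\mu,\nu$ and a leaving probability $\ell_z$ at each slot. Put

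$$\lambda_{ij}=\sum_z\mu(z)\ell_z,\qquad\lambda'_{ij}=\sum_z\nu(z)\ell_z.$$

Splitting the slots according to whether $\mu(z)<\rho$ gives $\lambda'_{ij}\le\sigma+\lambda_{ij}/\rho$.

Let $p_{ij}$ be the probability of entering the round without any earlier stall. The first run occurs there with probability $p'_{ij}\le\eta p_{ij}$. Given this event, each finite value of $K$ has probability at most $\lambda'_{ij}$.

We have $\sum p'_{ij}\le1$. Also $\sum p_{ij}\lambda_{ij}\le N$, because this is the expected number of stages left before the first stall. Hence

$$\widetilde{\mathbb E}\gamma^{2K}\le\kappa\sum_{i,j}p'_{ij}\lambda'_{ij}\le\kappa(\sigma+\eta N/\rho).$$

Substituting into (5) proves (b). □

## A.3 Sorters from label cover

We use the following theorem (Arora et al., 1998; Raz, 1998). For every $\sigma\in(0,1)$ there is a finite alphabet $\Sigma$ for which the following problem is NP-hard. The input is a bipartite graph $(I,J,E)$ without isolated vertices, and maps $f_e:\Sigma\to\Sigma$ for $e\in E$. A labeling $\chi:I\cup J\to\Sigma$ satisfies $e=(u,v)$ if $f_e(\chi(u))=\chi(v)$. One must distinguish YES instances, where some labeling satisfies all edges, from NO instances, where none satisfies more than a $\sigma$ fraction.

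**Lemma 3** (Reduction)**.** *From such an instance one can construct in polynomial time a sorter that is separable in the YES case and $(\sigma,\rho)$-mixing in the NO case, with $\rho=1/(|E||\Sigma|^2)$.*

*Proof.* Let $Z=E\times\Sigma$, and take $p_I,p_J$ proportional to the degrees. For $u\in I$ and $a\in\Sigma$, let $q_u^a$ be uniform on $\{(e,a'):e\ni u,\ a'\ne f_e(a)\}$. For $v\in J$, let $q_v^a$ be uniform on $\{(e,a):e\ni v\}$. Each polytope is the convex hull of these laws over $a$.

In the YES case, select the laws indexed by a satisfying labeling $\chi$. Then $\nu$ is supported on the slots $(e,\chi(v))$ with $e=(u,v)$, and $\mu$ avoids these slots.

In the NO case, write each selected point as a mixture over labels. For $u\in I$, let $\chi(u)$ be a label of weight at least $1/|\Sigma|$. For $e=(u,v)$, every slot $(e,a')$ with $a'\ne f_e(\chi(u))$ has $\mu$-mass at least $\rho$. Now label each $v\in J$ at random according to its mixture. The $\nu$-mass of the remaining slots is the expected fraction of satisfied edges, which is at most $\sigma$. □

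## A.4 Proofs of Theorems 1 and 2

Given a rational $\delta\in(0,1)$, take $\theta=\delta$, choose $N$ with $\gamma^{2N}\le\delta$, and put $\sigma=\delta/(3\kappa N)$. Given $\rho\in(0,1]$, put $\eta=\sigma\rho/N$ and $r=\lceil1/(\sigma\eta)\rceil$, so that $(1-\eta)^r\le\sigma$. In Lemma 2 we then have $B\ge(1-\delta)^2\kappa\xi$, while the bound in (b) is at most $(1+\delta)\xi$.

*Proof of Theorem 1.* The inequalities are Lemma 1 and $\Phi^\star\le L^\star$. The sorter with $|I|=|J|=|Z|=1$ is $(\sigma,1)$-mixing. Its instance has $\Phi^\star\ge L^\star/\kappa>0$ and

$$L^\star/\Phi^\star\ge\kappa(1-\delta)^2/(1+\delta).$$

Let $\delta\to0$. □

*Proof of Theorem 2.* Fixing optimal actions and vertices turns (3) into a nonsingular rational linear system, so $U$ has polynomial bit length. For fixed $\gamma$, polynomially many value iterations followed by continued-fraction rounding recover it exactly. By Theorem 1, $U^\star\in[\Phi^\star,\kappa\Phi^\star]$.

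For hardness, choose $\delta$ with $\kappa(1-\delta)^2/(1+\delta)>C$ and use the sorter of Lemma 3. Here $N$, $\sigma$ and $|\Sigma|$ are constants and $r=\mathcal O(|E|)$, so the instance has polynomial bit length. YES instances give $\Phi^\star\ge(1-\delta)^2\kappa\xi$, and NO instances give $\Phi^\star\le(1+\delta)\xi$. A $C$-approximation distinguishes them. □

# B PROOFS FOR MARKOV POLICIES

## B.1 The RCRL value and the averaged kernel

Fix a Markov policy $\pi$. For a function $h$ of state–action pairs, write

$$(Ph)(X)=\sum_{s',a'}P(s'\mid X)\pi(a'\mid s')h(s',a').$$

The first lemma is the classical prophet inequality (Hill & Kertz, 1983) in our notation.

**Lemma 4** (Stopping bounds)**.** *Under any adversary, $\gamma^tQ(X_t)$ is a nonnegative supermartingale, and for $y>0$,*

$$\mathbb E\big[\mathbf 1\{\tau_y\ge t\}\gamma^{\tau_y-t}\mid X_0,\dots,X_t\big]\le\min\{1,Q(X_t)/y\}.\tag{6}$$

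*Moreover, $V\le\Phi\le L\le\psi(V)$.*

*Proof.* Equation (2) gives $Q\ge c$ and $Q\ge\gamma PQ$ for all $P\in\mathcal P$. The supermartingale property follows, and optional stopping gives (6). Taking $t=0$ and using (1) yields $L\le\int_0^1\min\{1,V/y\}\,dy=\psi(V)$.

Let $P$ attain the maxima in (2), and put $F(X)=\mathbb E^P[M\mid X_0=X]$. Jensen's inequality gives $F\ge(1-\gamma)c+\gamma\max\{c,PF\}$. The right side is a monotone contraction in $F$ with fixed point $Q$. Iterating gives $F\ge Q$, and so $\Phi\ge V$. □

**Lemma 5** (Energy identity)**.** *For every adversary $\alpha$ there is $\bar P\in\mathcal P$ with the following property. For a level $y$, let $h(X)=\mathbb E^{\bar P}[\gamma^{\tau_y}\mid X_0=X]$, $h_t=h(X_t)$, and*

$$\mathcal E_y=h_0^2+\sum_{t\ge0}\gamma^t\big[(1-\gamma)h_t^2+\gamma(h_{t+1}-h_t)^2\big].$$

*Then $\mathbb E^\alpha\mathcal E_y=2\,\mathbb E^{\bar P}\gamma^{\tau_y}$. Consequently $\int_0^1\mathbb E^\alpha\mathcal E_y\,dy\le2\Phi$.*

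*Proof.* Let $d(X)=\sum_t\gamma^t\Pr^\alpha(X_t=X)$. Where $d(X)>0$, define

$$\bar P(\cdot\mid X)=\frac1{d(X)}\sum_t\gamma^t\,\mathbb E^\alpha\big[\mathbf 1\{X_t=X\}\,q_t\big].$$

This law lies in the closed convex set $\mathcal P_X$. Choose the other rows arbitrarily in their sets.

Expanding the squares gives $\mathcal E_y=2\sum_t\gamma^th_t(h_t-\gamma h_{t+1})$. Hence

$$\mathbb E^\alpha\mathcal E_y=2\sum_Xd(X)\,h(X)\,(h-\gamma\bar Ph)(X).$$

We have $h=1$ where $c>y$, and $h=\gamma\bar Ph$ elsewhere, so the factor $h(X)$ can be dropped. What remains is

$$2\,\mathbb E^\alpha\sum_t\gamma^t(h_t-\gamma h_{t+1})=2\,\mathbb Eh_0=2\,\mathbb E^{\bar P}\gamma^{\tau_y}.$$

The last claim follows from (1), since $\bar P$ does not depend on $y$. □

## B.2 Corridors

A *block* is a digraph $G$ with terminals $u^+,v^+,u^-,v^-$, not necessarily distinct. It is *linked* if it contains vertex-disjoint paths $u^+\to v^+$ and $u^-\to v^-$. A single vertex serving as all four terminals is unlinked.

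Fix a block, integers $k,N\ge2$, and $\theta\in(0,1)$. The instance has one action, stages $i=1,\dots,N$, and an absorbing state $\bot$. Stage $i$ consists of an entrance $e_i$, an outlet $o_i$, a hazard $z_i$ of cost $\theta^{N-i}$, and copies $G_1,\dots,G_{k-1}$ of $G$. All other costs are zero, and the process starts at $e_1$.

For $j=1,\dots,k$, *cut $j$* consists of a rightward arc $v^+_{j-1}\to u^+_j$ and a leftward arc $v^-_j\to u^-_{j-1}$. Here $v_0^+=e_i$, $u_0^-=o_i$ and $u_k^+=v_k^-=z_i$. Block vertices without outgoing arcs receive a self-loop.

The outlet $o_i$ moves to $e_{i+1}$ with probability $\theta$ and otherwise to $\bot$, and $o_N$ moves to $\bot$. At every other vertex, all laws on the out-neighbors are allowed. In this appendix, $\xi=\theta^{N-1}$.

Fix a kernel and a copy of $G$. Let $A^+(v)$ and $A^-(v)$ be the probabilities, starting from $v$, of first exiting the copy rightward and leftward, respectively, before the episode ends. Define the transmission and reflection probabilities

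$$T^\pm=A^\pm(u^\pm),\qquad R^\pm=A^\mp(u^\pm).$$

**Lemma 6** (Unlinked blocks reflect)**.** *If $G$ is unlinked, then $T^+T^-\le R^+R^-$.*

*Proof.* Otherwise there is $\lambda>0$ such that $f=A^+-\lambda A^-$ satisfies $f(u^+)>0>f(u^-)$. Extend $f$ by $1$ at the rightward exit and by $-\lambda$ at the leftward exit. Inside the block $f=\gamma Pf$, so each vertex with $f>0$ has a successor with strictly larger $f$.

Following such successors from $u^+$ must end at the rightward exit. This gives a path $u^+\to v^+$ on which $f>0$. Symmetrically, there is a path $u^-\to v^-$ on which $f<0$. The two paths are disjoint, a contradiction. □

**Lemma 7** (Values of a corridor)**.**

*(a) If an adversary always travels from $e_i$ through $z_i$ to $o_i$ in fewer than $D$ steps, then*

$$\mathbb EM\ge(1-ND/H)\,\xi\,\big(1+(N-1)(1-\theta)\big).$$

*(b) If $G$ is unlinked, then $\Phi\le\xi\big(1+H/(2k^2)\big)$.*

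*Proof.* For (a), we have $\Pr(M\ge\theta^{N-i})\ge\theta^{i-1}\gamma^{ND}$ and $\gamma^{ND}\ge1-ND/H$. Integrate this tail bound.

For (b), fix a kernel and a stage. Start at its entrance, and stop on reaching the outlet or when the episode ends. Let $w$ be the probability of not reaching the outlet, $p$ that of visiting the hazard, and $q$ that of visiting the hazard and then the outlet. Then $p\le w+q$. We claim that

$$q\le Hw/(2k^2).\tag{7}$$

We may assume $q>0$.

*Step 1: flows.* Call a transition *early* if it ends no later than the first visit to the hazard, and *late* otherwise. Let $x_j,y_j$ be the expected numbers of early rightward and leftward crossings of cut $j$. Let $x'_j,y'_j$ be the same for late crossings.

Crossings of a cut alternate in direction. The early path starts to the left of every cut, and the late path starts to the right. Therefore

$$x_j\ge y_j+q,\qquad y'_j\ge x'_j+q.$$

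Put $\bar x_j=x_j+x_j'$ and $\bar y_j=y_j+y_j'$, and define the late fractions $\phi_j^+=x'_j/\bar x_j$ and $\phi_j^-=y'_j/\bar y_j$. The two inequalities give $x_jy'_j-x'_jy_j\ge q\max\{\bar x_j,\bar y_j\}$. Hence

$$\phi_j^--\phi_j^+=\frac{x_jy'_j-x'_jy_j}{\bar x_j\bar y_j}\ge\frac{2q}{\bar x_j+\bar y_j}>0.\tag{8}$$

*Step 2: ordering.* The strong Markov property at entries to $G_j$ gives

$$x_{j+1}=T^+x_j+R^-y_{j+1},\qquad y_j=R^+x_j+T^-y_{j+1},$$

and the same equations for the late flows. Thus $\phi_j^-$ and $\phi^+_{j+1}$ are weighted averages of $\phi_j^+$ and $\phi^-_{j+1}$. By (8), this forces $\phi^-_{j+1}>\phi_j^+$. Subtracting the two averages and applying Lemma 6,

$$\phi^+_{j+1}-\phi^-_j=(R^+R^--T^+T^-)\,\frac{\bar x_j\,\bar y_{j+1}}{\bar x_{j+1}\,\bar y_j}\,(\phi^-_{j+1}-\phi_j^+)\ge0.$$

So the intervals $[\phi_j^+,\phi_j^-]\subseteq[0,1]$ have disjoint interiors, and their lengths sum to at most $1$.

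*Step 3: time.* By (8) and Cauchy–Schwarz, $\sum_j(\bar x_j+\bar y_j)\ge2qk^2$. The episode ends with probability $1/H$ at each step, so the expected number of steps spent before the outlet is $Hw$. This bounds the expected number of crossings and proves (7).

*Step 4: summation.* Write $p_i,w_i$ for the probabilities in stage $i$. That stage is entered with probability at most $\theta^{i-1}\prod_{l<i}(1-w_l)$. Bounding the peak by the total cost of the distinct hazards visited,

$$\mathbb EM\le\xi\sum_ip_i\prod_{l<i}(1-w_l)\le\xi\Big(1+\frac H{2k^2}\Big)\sum_iw_i\prod_{l<i}(1-w_l).$$

The last sum is at most $1$. □

## B.3 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Lemma 4 gives $V\le\Phi\le L$. Fix an adversary $\alpha$, take expectations under it, and use the notation of Lemma 5.

*The bound in $n$.* Let $F_t$ indicate that $X_t$ is visited for the first time at step $t$. Put $\nabla_t^y=h_t-h_{t-1}$, with $h_{-1}=0$. The running maximum of $h_t$ can increase only when $F_t=1$, and then by at most $|\nabla^y_t|$. If $\tau_y<\infty$, it reaches $1$ by time $\tau_y$. Hence

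$$\gamma^{\tau_y}\le\sum_t\gamma^tF_t\,|\nabla_t^y|\,\mathbf 1\{\tau_y\ge t\}\gamma^{\tau_y-t}.$$

Take expectations using (6), integrate over $y$, and apply Cauchy–Schwarz:

$$(\mathbb EM)^2\le\Big(\int_0^1\mathbb E\sum_t\gamma^t(\nabla_t^y)^2\,dy\Big)\Big(\mathbb E\sum_t\gamma^tF_t\int_0^\infty\min\{1,Q(X_t)/y\}^2\,dy\Big).$$

The first factor is at most $2\Phi$ by Lemma 5. The integral in the second factor equals $2Q(X_t)$. Optional stopping at the first visit to each of the $n$ pairs gives $\mathbb E\sum_t\gamma^tF_tQ(X_t)\le nV$. Thus $(\mathbb EM)^2\le4nV\Phi$.

*The bound in $H$.* Let $\delta=\sqrt{1-\gamma}$. For all real $x,z$,

$$(1-\gamma)x^2+\gamma(z-x)^2\mp\delta(\gamma z^2-x^2)=(1\pm\delta)\big(x-(1\mp\delta)z\big)^2\ge0.$$

So $\mathcal E_y$ is at least $\delta$ times the total variation of the sequence $0,h_0^2,\gamma h_1^2,\gamma^2h_2^2,\dots$. This sequence takes the value $\gamma^{\tau_y}$ and tends to zero, so $\mathcal E_y\ge2\delta\gamma^{\tau_y}$. Lemma 5 and (1) give $\delta\,\mathbb EM\le\Phi$. Taking suprema over $\alpha$ proves both upper bounds.

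*Tightness.* Use the single-vertex block with $N=k$, $\theta=1/2$, $D=2k+1$ and $H=2ND$. Then $n=(k+1)^2$ and $H\le4n$. In stage $i$, the adaptive adversary moves right while $m<\theta^{N-i}$ and left afterwards. Lemma 7 gives $L\ge\xi(k+1)/4$ and $\Phi\le4\xi$. Hence

$$L/\Phi\ge\sqrt n/16\ge\sqrt{\max\{n,H\}}/32.\qquad\square$$

*Proof of Theorem 4.* Deciding whether a digraph with four distinct terminals is linked is NP-complete (Fortune et al., 1980). Take such a digraph, with $g\ge4$ vertices, as the block. A stage has fewer than $kg$ states, so $n\le Nkg$.

If $G$ is linked, a fixed deterministic kernel follows one path of each copy toward the hazard and the other path back. Lemma 7(a) then bounds $\Phi$ from below, with $D=kg$. If $G$ is unlinked, Lemma 7(b) applies.

For (a), take $\theta=1/2$, $N=g^{\lceil2/\epsilon\rceil}$, $k=Ng$ and $H=2N^2g^2$. Linked blocks give $\Phi>\xi N/4$, and unlinked blocks give $\Phi\le2\xi$. Moreover,

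$$\max\{n,H\}^{1/2-\epsilon}\le\sqrt2\,gN^{1-2\epsilon}\le N/8.$$

An approximation within this factor therefore decides whether $G$ is linked.

For (b), set $\theta=b^{1/(N-1)}$ and observe that $\xi(1+(N-1)(1-\theta))\to\psi(b)$ as $N\to\infty$. We can therefore fix $N$ and a slightly smaller rational $\theta$ such that $\xi<b$ and this expression exceeds $\psi(b)-\epsilon$.

For an integer $K$, put $k=K^2Ng$ and $H=KNkg$. Then $ND/H=1/K$ and $H/(2k^2)=1/(2K)$. For a large constant $K$, linked blocks give $\Phi\ge\psi(b)-\epsilon$ and unlinked blocks give $\Phi\le b$. Both reductions have polynomial bit length.

Finally, $Q$ is the least function that satisfies $Q\ge c$ and $Q\ge(1-\gamma)c+\gamma PQ$ for every $P\in\mathcal P$. It suffices to impose the second inequality at the vertices of each $\mathcal P_X$, so a linear program computes $V$. By Lemma 4, $\Phi\le b$ implies $V\le b$, and $V\le b$ implies $\Phi\le\psi(b)$. □
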